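# Short Proofs of Two Theorems on the Lengths of Memory Words

Claude

*Autonomous unpublished manuscript*

*Abstract*—A finite word is a memory word of a stationary process if, once it has been seen, the earlier past has no effect on the law of the next letter. Morvai and Weiss showed that for every stationary ergodic process over a finite or countable alphabet an explicit estimator converges almost surely to the Markov order. The order is the length of the longest minimal memory word for a Markov chain, and is infinite for other processes. We give a short self-contained proof, for the same estimator and the full range of its parameters. All words and letters are controlled at once by a single nonnegative random variable, whose mean is bounded by a one-step calculation. We also give a short proof of their companion theorem that the length of the shortest memory word cannot be universally estimated for stationary ergodic second order chains on a countably infinite alphabet.

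## I. INTRODUCTION

Let $\{X_n\}$ be a stationary ergodic process with a finite or countable alphabet. A word $w$ is a memory word if all pasts that end in $w$ give the same distribution to the next letter. The process is a Markov chain of order at most $k$ exactly when every possible word of length $k$ is a memory word. The main theorem of Morvai and Weiss [8] says that the order can be learned from one sample path. One takes the least $k$ for which looking back more than $k$ steps hardly changes the empirical conditional probabilities of the frequent words. The difficulty is to show that this does not overshoot, since there may be infinitely many words of each length to control.

For finite alphabets see Csiszár and Shields [1] and Peres and Shields [10]. For countable alphabets, Morvai and Weiss [6] first used a different estimator, in which half of the sample serves to select finitely many candidate words. The estimator of [8] does not split the sample, but its analysis is more involved. One fixes an occurrence of a word and introduces the return times to it in both directions. A separate lemma from [7] shows that the letters following these returns are conditionally independent. Hoeffding's inequality is then summed over the location, the word, and the numbers of returns on the two sides. Oliveira [9], working with a finite alphabet, gave a martingale version of the Morvai–Weiss idea, based on a refinement of Freedman's inequality.

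The proof in the next section uses no sample splitting, return times, independence lemma or quoted concentration inequality. To each memory word $w$ and letter $x$ we attach a nonnegative variable that is large when the empirical probability of $x$ after a frequent $w$ is inaccurate. Its mean is at most $n+1$ times the probability of $wx$, so these variables can simply be added up. The calculation of the mean is given in full in the Appendix. Beyond it we need only Markov's inequality, the Borel–Cantelli lemma and the ergodic theorem. In the third section we replace the inductive construction behind the negative theorem of [8] by an explicit family of chains and Baire's theorem.

Both theorems are due to Morvai and Weiss, and the devices used here also have precedents. The martingale $D_n$ below is standard in this subject, cf. [9], [10]. Charging each word in proportion to its probability is already the principle behind [7] and [8]. Removing the constant term of an exponential before summing over many coordinates is the device of the dimension-free matrix inequalities of Hsu, Kakade and Zhang [3] and Minsker [5]. The hyperbolic cosine is used for martingales by Pinelis [11], and in the dimension-free setting by Martinez-Taboada and Ramdas [4]. For topological obstructions to testing see Dembo and Peres [2]. No result of these papers is needed below.

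## II. CONSISTENCY OF THE ESTIMATOR FOR THE LONGEST MINIMAL MEMORY WORD

Let $\{X_n\}_{n=-\infty}^{\infty}$ be stationary, with values in a finite or countable set $\mathcal X$. We write $X_m^n=(X_m,\dots,X_n)$, which is the empty word when $m>n$. The length of a word $w$ is $|w|$, and concatenation is written as juxtaposition. Put $p(w)=P(X_1^{|w|}=w)$ and, when $p(w)>0$, put $p(x|w)=p(wx)/p(w)$.

*Definition 2.1:* A word $w$ with $p(w)>0$, possibly empty, is a memory word if $p(x|zw)=p(x|w)$ for every nonempty word $z$ and letter $x$ with $p(zwx)>0$. It is minimal if none of its proper suffixes is a memory word.

If $w$ is a memory word and $p(zw)>0$, then the letters $x$ with $p(zwx)>0$ already carry all the mass of $p(\cdot|w)$. Hence

$$p(x|zw)=p(x|w)\quad\text{for all }x\in\mathcal X. \tag{1}$$

It follows that every left extension of a memory word is again a memory word, provided it has positive probability.

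*Definition 2.2:* The memory length $K(X_{-\infty}^0)$ is the least $k\ge0$ such that $X_{-k+1}^0$ is a memory word, and is $\infty$ if there is none. We denote its essential supremum by $\kappa$.

By the preceding observation, $k\ge\kappa$ if and only if all words of length $k$ with positive probability are memory words. Thus $\kappa$ is finite exactly for Markov chains, and it is then both the order and the length of the longest minimal memory word.

We now recall the estimator of [8]. For a word $w$ and a letter $x$ let

$$N_n(w)=\#\{|w|\le t\le n: X_{t-|w|}^{t-1}=w\},\qquad N_n(w,x)=\#\{|w|\le t\le n: X_{t-|w|}^{t}=wx\},$$

and, with $0/0=0$, let

$$\hat p_n(x|w)=\frac{(N_n(w,x)-1)^+}{(N_n(w)-1)^+}.$$

Fix $0<\gamma<1$ and $0<\beta<(1-\gamma)/2$. Call the pair $(w,x)$ *frequent* at time $n$ if $N_n(w,x)>n^{1-\gamma}$. Put

$$\hat\Delta_k^n=\max\big\{|\hat p_n(x|w)-\hat p_n(x|zw)| : |w|=k,\ |z|\ge1,\ (zw,x)\text{ is frequent}\big\},$$

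the maximum of the empty set being zero. Let $\chi_0=0$. For $n\ge1$ let $\chi_n$ be the least $0\le k<n$ with $\hat\Delta_k^n\le n^{-\beta}$, or $n$ if there is no such $k$.

*Theorem 2.1 (Morvai and Weiss [8]):* If $\{X_n\}$ is stationary and ergodic with a finite or countable alphabet, $0<\gamma<1$ and $0<\beta<(1-\gamma)/2$, then $\chi_n\to\kappa$ almost surely, whether $\kappa$ is finite or infinite.

PROOF: Let $k<\kappa$. Some word $w$ of length $k$ and positive probability is not a memory word, so there are $z$ and $x$ with $p(zwx)>0$ and $p(x|zw)\ne p(x|w)$. By the ergodic theorem, almost surely $(zw,x)$ is eventually frequent and

$$\liminf_{n\to\infty}\hat\Delta_k^n\ge|p(x|w)-p(x|zw)|>0.$$

Hence $\chi_n\ne k$ eventually. As this holds for each $k<\kappa$, we have $\liminf\chi_n\ge\kappa$ almost surely. This settles the case $\kappa=\infty$.

For the upper bound put $\lambda=n^{-(1-\gamma)/2}$. For a memory word $w$ and a letter $x$ define

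$$D_n(w,x)=N_n(w,x)-p(x|w)N_n(w),$$

$$V_n(w,x)=e^{-\lambda^2N_n(w)}\big(\cosh(\lambda D_n(w,x))-1\big)\ge0.$$

Lemma 4.1 in the Appendix shows that $EV_n(w,x)\le(n+1)p(wx)$. Let $Z_n$ be the sum of $V_n(w,x)$ over all memory words with $|w|\le n$ and all letters $x$. The probabilities of the words of any one length add up to one, so

$$EZ_n\le(n+1)^2.$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely $Z_n\le n^4$ for all large $n$.

Fix such an $n\ge4$ and a frequent pair $(w,x)$ in which $w$ is a memory word. Write $N=N_n(w)$ and $D=D_n(w,x)$. Frequency implies $|w|\le n$, so $V_n(w,x)\le Z_n\le n^4$, and therefore

$$e^{\lambda|D|}\le2\cosh(\lambda D)\le2+2n^4e^{\lambda^2N}\le n^5e^{\lambda^2N}.$$

Taking logarithms gives $|D|\le\lambda N+5\lambda^{-1}\log n$. For integers $2\le a\le N$ we have

$$0\le\frac aN-\frac{a-1}{N-1}=\frac{N-a}{N(N-1)}\le\frac1N.$$

Apply this with $a=N_n(w,x)$, and use $N\ge a>\lambda^{-2}\ge1$. We obtain

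$$|\hat p_n(x|w)-p(x|w)|\le\frac{|D|+1}{N}\le(2+5\log n)\,n^{-(1-\gamma)/2}=:\epsilon_n. \tag{2}$$

Now let $\kappa<\infty$, and suppose that $|w|=\kappa$ and $(zw,x)$ is frequent. Then $(w,x)$ is frequent too. Almost surely every word occurring in the sample has positive probability, so $w$ and $zw$ are both memory words, and $p(x|zw)=p(x|w)$ by (1). Applying (2) to both pairs shows that almost surely, for all large $n$,

$$\hat\Delta_\kappa^n\le2\epsilon_n\le n^{-\beta},$$

where the last step uses $\beta<(1-\gamma)/2$. Thus $\chi_n\le\kappa$ eventually, which proves the theorem.

**Remark.** The derivation of (2) used neither ergodicity nor $\kappa<\infty$. The subtraction of one in $\hat p_n$, on which the conditioning argument of [8] relies, plays no role here, and the proof works equally for the ordinary ratio $N_n(w,x)/N_n(w)$. The subtraction of one from the hyperbolic cosine is essential. Without it, each memory word absent from the sample would contribute to $Z_n$, and the sum could be infinite.

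## III. NO UNIVERSAL ESTIMATOR FOR THE SHORTEST MEMORY WORD

For the shortest memory word, estimation fails already among chains of order two on a countably infinite alphabet. As in [7] and [8], the reason is that a small change in the process can stop a letter from being a memory word. We give each letter its own parameter for this purpose.

*Theorem 3.1 (Morvai and Weiss [8]):* Let $\mathcal X=\{0,1,2,\dots\}$. Suppose that the functions $h_n$ satisfy

$$\limsup_{n\to\infty}P(h_n(X_0^n)=1)=1 \tag{3}$$

for every stationary ergodic second order Markov chain on $\mathcal X$ whose shortest memory word has length one. Then (3) also holds for some stationary ergodic second order Markov chain on $\mathcal X$ whose shortest memory word has length two.

PROOF: Let $\pi(a)=2^{-a-1}$. Put $s(0)=1$ and $s(a)=-1$ for $a\ge1$, so that $\sum_a\pi(a)s(a)=0$. For $\theta$ in the compact metrizable product space $\Theta=[0,1/2]^{\mathcal X}$ define transition probabilities

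$$p_\theta(c|ab)=\pi(c)\big(1+\theta_b\,s(a)s(c)\big).$$

These are positive and sum to one over $c$. Moreover $\sum_a\pi(a)p_\theta(c|ab)=\pi(c)$. Hence the chain of consecutive pairs is irreducible with stationary law $\pi\times\pi$. It defines a stationary ergodic process $P_\theta$ in which $p_\theta(c|b)=\pi(c)$.

Every word of length two is a memory word of $P_\theta$, and the letter $b$ is one if and only if $\theta_b=0$. So for $\theta\ne0$ the order is exactly two and the empty word is not a memory word. The shortest memory word then has length one if some coordinate of $\theta$ vanishes, and length two otherwise.

The probability

$$P_\theta(X_0^n=x_0^n)=\prod_{t=0}^n\pi(x_t)\prod_{t=1}^{n-1}\big(1+\theta_{x_t}s(x_{t-1})s(x_{t+1})\big)$$

is continuous in $\theta$ and is at most $2^n\prod_t\pi(x_t)$. By dominated convergence, $g_n(\theta)=P_\theta(h_n(X_0^n)=1)$ is continuous. Therefore each of the sets

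$$U_k=\{\theta:\ \theta_k>0\text{ and }g_n(\theta)>1-2^{-k}\text{ for some }n\ge k\},\qquad k\ge0,$$

is open. By hypothesis, $U_k$ contains every $\theta$ that has $\theta_k>0$ and some other coordinate equal to zero. Such points are dense in the product topology, so $U_k$ is dense.

By Baire's theorem, countably many dense open subsets of a nonempty compact metric space have a common point. Take $\theta\in\bigcap_kU_k$. All its coordinates are positive and $\limsup_n g_n(\theta)=1$, so $P_\theta$ is the required chain.

## IV. APPENDIX

Here is the bound on the mean that was used in Section II.

*Lemma 4.1:* Let $w$ be a memory word of a stationary process with a finite or countable alphabet, let $x$ be a letter, and let $0<\lambda\le1$. Then for every $n\ge0$,

$$E\Big[e^{-\lambda^2N_n(w)}\big(\cosh(\lambda D_n(w,x))-1\big)\Big]\le(n+1)\,p(wx).$$

PROOF: Keep $\lambda$ fixed and put $q=p(x|w)$. Abbreviate $N_t=N_t(w)$, $D_t=D_t(w,x)$ and $V_t=e^{-\lambda^2N_t}(\cosh(\lambda D_t)-1)$. All three vanish for $t<|w|$.

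Let $t\ge|w|$ and condition on $X_0^{t-1}$. If this word does not end in $w$, then $V_t=V_{t-1}$. If it does, then $N_t=N_{t-1}+1$ and $D_t=D_{t-1}+\xi$, where $\xi=1_{\{X_t=x\}}-q$. By (1), $\xi$ has conditional mean zero and conditional variance $q(1-q)\le q$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$E(e^{\pm\lambda\xi}\,|\,X_0^{t-1})\le1+\lambda^2q.$$

Writing the hyperbolic cosine as the average of two exponentials, we get

$$
\begin{aligned}
E\big(\cosh(\lambda D_t)-1\,\big|\,X_0^{t-1}\big)&\le(1+\lambda^2q)\cosh(\lambda D_{t-1})-1\\
&=(1+\lambda^2q)\big(\cosh(\lambda D_{t-1})-1\big)+\lambda^2q\\
&\le e^{\lambda^2}\big(\cosh(\lambda D_{t-1})-1\big)+q.
\end{aligned}
$$

Multiplying by $e^{-\lambda^2N_t}=e^{-\lambda^2}e^{-\lambda^2N_{t-1}}\le1$ gives $E(V_t|X_0^{t-1})\le V_{t-1}+q$.

The word $X_0^{t-1}$ ends in $w$ with probability $p(w)$. Combining the two cases,

$$EV_t\le EV_{t-1}+p(w)q=EV_{t-1}+p(wx).$$

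Summing over $|w|\le t\le n$ proves the lemma.
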